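\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\Ap}{\mathcal{A}_{+}}
\newcommand{\Pp}{\mathcal{P}_{+}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Closedness of cones of series]{Necessary and sufficient conditions for the closedness of cones of series with non-negative coefficients}
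\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Qiu and Wang asked when the sums of the convergent series $\sum a_nv_n$, $a_n\ge0$, form a closed cone in a Hilbert space, and they gave a sufficient condition. We give a necessary and sufficient condition for all sequences $\{v_n\}$ without positive relations. For the monomials in $L^2(\nu)$, with or without positive relations, we determine explicitly all compactly supported measures $\nu$ on $\R$ for which the cone is closed. There are three cases, governed by a comparison of moments, a Blaschke condition and a weighted separation condition. We also obtain a criterion for every measure with finite moments and unbounded support, unless the support is a sequence decreasing to $-\infty$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Cones of convergent series}
Let $\V=\{v_n\}_{n\in\N}$, where $\N=\{0,1,2,\dots\}$, be a sequence in a real Hilbert space $\HH$. We write $\CC[\V]$ for the cone of finite combinations of the $v_n$ with non-negative coefficients, and $\overline{\CC}[\V]$ for its closure. Between these two cones lies
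\[
\CC[[\V]]:=\Big\{\sum_{n=0}^\infty a_nv_n\ \Big|\ a_n\ge0,\ \text{the series converges in }\HH\Big\}.
\]
Every vector has a best approximation in $\overline{\CC}[\V]$, and all these best approximations can be expanded with non-negative coefficients exactly when $\CC[[\V]]$ is closed. This led Qiu and Wang \cite{QW} to the following question.

\begin{problem*}
Describe the sequences $\V$ for which $\CC[[\V]]$ is closed.
\end{problem*}

Their main result \cite[Theorem 1.1]{QW} can be restated as follows. For a real polynomial $p=\sum a_nt^n$, put $p[\V]=\sum a_nv_n$, and let $\Pp$ be the set of polynomials with non-negative coefficients. Let $\mu$ be a positive measure on $\R_+=[0,\infty)$ with finite moments and with no atom at the supremum of its support. If, after the $v_n$ are multiplied by suitable positive numbers,
\begin{equation}\label{QW-cond}
\|p\|_{L^2(\mu)}\le\|p[\V]\|\ \text{ for all }p,\qquad
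\|p[\V]\|\le C\|p\|_{L^2(\mu)}\ \text{ for all }p\in\Pp,
\end{equation}
then $\CC[[\V]]$ is closed. We know of no later improvement of this theorem.

As in \cite{QW}, the sequence $\V$ is said to have \emph{no positive relations} if each element of $\CC[[\V]]$ has only one expansion with non-negative coefficients. This is the setting of the description of metric projections in \cite[Proposition 1.3]{QW}, and our first theorem solves the problem in this setting. Define the \emph{tail cone}
\[
\CC_\infty[\V]:=\bigcap_{N\in\N}\overline{\CC}\big[\{v_n\}_{n\ge N}\big].
\]

\begin{theorem}\label{thm-general}
Suppose that $\V$ has no positive relations. Then $\CC[[\V]]$ is closed if and only if the following two conditions hold:
\begin{itemize}
\item[(B)] there is a constant $C$ such that, for all $N\le M$ and all $a_0,\dots,a_M\ge0$,
\[
\Big\|\sum_{n=0}^Na_nv_n\Big\|\le C\Big\|\sum_{n=0}^Ma_nv_n\Big\|;
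\]
\item[(T)] $\CC_\infty[\V]\subset\CC[[\V]]$.
\end{itemize}
Moreover, for an arbitrary sequence $\V$, condition {\rm(B)} implies
\begin{equation}\label{decomp}
\overline{\CC}[\V]=\CC[[\V]]+\CC_\infty[\V],
\end{equation}
so that {\rm(B)} and {\rm(T)} are always sufficient for closedness.
\end{theorem}

\begin{remark*}
The hypothesis \eqref{QW-cond} implies (B) and $\CC_\infty[\V]=\{0\}$, see \S\ref{sec-general}. Thus Theorem \ref{thm-general} contains the theorem of Qiu and Wang. Its proof works in every reflexive Banach space.
\end{remark*}

\begin{remark*}
Condition (B) is the Banach--Grunblum criterion for basic sequences, restricted to non-negative coefficients, and \eqref{decomp} is a relative of James's theorem that a basis of a reflexive space is boundedly complete \cite{AK}. A version of the latter for the positive cone of a Schauder basis is \cite[Theorem 6.2]{CMPX}. In our situation $\V$ need not be a basic sequence, and the coefficients may be discontinuous on the cone.
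\end{remark*}

The next result shows that a closed cone can have a non-zero tail, and that no countable list of inequalities between the numbers $\langle v_m,v_n\rangle$ can take the place of (T).

\begin{proposition}\label{prop-step}
Let $x_0,x_1,\dots$ be distinct points of $[1,2]$ and let $v_n=\one_{[0,x_n]}\in\HH=L^2([0,2])$. Then $\V$ has no positive relations and satisfies {\rm(B)}, and $\CC[[\V]]$ is closed if and only if the set $\{x_n\mid n\in\N\}$ is closed. Consequently, {\rm(T)} cannot be replaced in Theorem \ref{thm-general} by any condition defining a Borel subset of $\HH^{\N}$.
\end{proposition}

\subsection{Power series and compactly supported measures}
For monomials one can be much more explicit. Let $\nu$ be a positive measure on $\R$ with finite moments of all orders, not concentrated at $0$. Set
\[
\Sigma=\supp\nu,\qquad R=\sup_{x\in\Sigma}|x|,\qquad M_j=\int_\R|t|^j\,d\nu,\qquad M_j^+=\int_{\R_+}t^j\,d\nu,
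\]
and let $\Ap(\nu)$ be the cone $\CC[[\{t^n\}_{n\in\N}]]$ in $L^2(\nu)$. By \cite[Corollary 1.2]{QW}, this cone is closed if $\nu|_{\R_+}$ has no atom at the supremum of its support and, for some constant $C$,
\begin{equation}\label{dom}
M_{2n}\le CM_{2n}^+\quad\text{for all }n\in\N.\tag{D}
\end{equation}
Two examples in \cite{QW} show that neither hypothesis can simply be deleted.

Our second theorem decides the problem for every compactly supported measure. After a dilation we may assume that $R=1$. For $x\in\Sigma$, let $d(x)$ denote the distance from $x$ to $\Sigma\setminus\{x\}$.

\begin{theorem}\label{thm-compact}
Assume that $R=1$.
\begin{itemize}
\item[(a)] Let $\nu(\{1\})=0$ and $\nu((0,1))>0$. Then $\Ap(\nu)$ is closed if and only if \eqref{dom} holds.
\item[(b)] Let $\nu(\{1\})>0$. Then $\Ap(\nu)$ is closed if and only if either $\Sigma\subset\{-1,0,1\}$, or
\begin{equation}\label{blaschke}
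\nu\big(\{-1\}\cup(0,1)\big)=0\quad\text{and}\quad\sum_{x\in\Sigma\cap(-1,0)}(1+x)<\infty.
\end{equation}
\item[(c)] Let $\nu((0,1])=0$. Then $\Ap(\nu)$ is closed if and only if there is $\delta>0$ such that
\begin{equation}\label{sep}
d(x)\,\nu(\{x\})\sum_{n=0}^\infty\frac{x^{2n}}{M_{2n}}\ge\delta\quad\text{for all }x\in\Sigma\cap(-1,0).
\end{equation}
In this case $\Ap(\nu)=L^2(\nu)$ if $\nu(\{0\})=0$, and $\Ap(\nu)=\{f\in L^2(\nu)\mid f(0)\ge0\}$ otherwise.
\end{itemize}
\end{theorem}

Of these six implications, the sufficiency in (a) is the one due to Qiu and Wang.

\begin{remark*}
For the Jacobi weight $(1-t)^a(1+t)^b\,dt$ on $[-1,1]$, where $a,b>-1$, the cone is closed if and only if $a\le b$. To illustrate (c), take $\nu=\sum_{k\ge1}c_k\delta_{-1+2^{-k}}$. If $c_k=2^{-k}$, then $M_{2n}\asymp1/n$ and \eqref{sep} holds. Hence every function in $L^2(\nu)$ is the sum of a norm convergent power series with non-negative coefficients. If $c_k=k^{-2}$, then $M_{2n}\asymp1/\log n$, the left side of \eqref{sep} is of order $1/k$ at the $k$-th atom, and the cone is not closed. In the first example (B) fails, by Lemma \ref{lem-test} below. So the necessity of (B) does depend on the absence of positive relations.
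\end{remark*}

\begin{remark*}
Density theorems for polynomials with non-negative coefficients were proved by Toland \cite{To}, Nussbaum and Walsh \cite{NW}, and Feldman and McGuire \cite{FM}. Part (c) determines when density on $[-1,0]$ can be upgraded to expansion. Expansions with real coefficients occur in dynamical sampling, where the frame property of $\{t^n\}$ is tied to Carleson's interpolation condition \cite{ACMT}. Condition \eqref{sep} is not a frame condition for the normalized monomials: on the real line these never form a frame of an infinite-dimensional $L^2(\nu)$ with $\nu$ compactly supported \cite{ACCMP,Ti}.
\end{remark*}

\subsection{Measures with unbounded support}
Here closedness can be tested on one coefficient at a time, and it forces the expansions to converge unconditionally. Norms are those of $L^2(\nu)$.

\begin{theorem}\label{thm-unbounded}
Assume that $R=\infty$ and that $\Sigma$ is not a sequence decreasing to $-\infty$. The following are equivalent:
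\begin{itemize}
\item[(i)] $\Ap(\nu)$ is closed;
\item[(ii)] there is $C$ such that $\max_na_n\|t^n\|\le C\|p\|$ for all $p=\sum a_nt^n\in\Pp$;
\item[(iii)] there is $C$ such that $\|p(|t|)\|\le C\|p(t)\|$ for all $p\in\Pp$.
\end{itemize}
If in addition
\begin{equation}\label{regular}
\theta_n:=\frac{M_{2n+1}}{\sqrt{M_{2n}M_{2n+2}}}\longrightarrow1,
\end{equation}
then these conditions are also equivalent to \eqref{dom}.
\end{theorem}

\begin{remark*}
A non-degenerate Gaussian measure satisfies \eqref{regular}, and its cone is therefore closed if and only if its mean is non-negative. The assumption \eqref{regular} cannot be dropped from the last assertion. Indeed, for the log-normal law reflected to $(-\infty,0)$ we have $M_j=e^{j^2/2}$, and the normalized monomials have the Gram matrix $\big((-1)^{m-n}e^{-(m-n)^2/2}\big)$. This Toeplitz matrix has a strictly positive continuous symbol, so (ii) holds although \eqref{dom} fails.
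\end{remark*}

The only measures not covered by Theorems \ref{thm-compact} and \ref{thm-unbounded} are those supported by a sequence decreasing to $-\infty$. For them (ii) is still sufficient, but we do not have a characterization.

\section{The general criterion}\label{sec-general}

This section contains the proofs of Theorem \ref{thm-general} and Proposition \ref{prop-step}.

\begin{proof}[Proof of Theorem \ref{thm-general}]
We first assume (B) and prove \eqref{decomp}. The inclusion $\supset$ is clear. Let $x=\lim_kx_k$, where $x_k=\sum_na_n^{(k)}v_n\in\CC[\V]$ and $a_n^{(k)}=0$ whenever $v_n=0$. By (B), $a_n^{(k)}\|v_n\|\le2C\|x_k\|$. Passing to a subsequence, we may assume that $a_n^{(k)}\to a_n\ge0$ for each $n$. The partial sums $s_N=\sum_{n\le N}a_nv_n$ then satisfy
\begin{equation}\label{partial}
\|s_N\|\le C\|x\|,\qquad x-s_N\in\overline{\CC}\big[\{v_n\}_{n>N}\big].
\end{equation}

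Let $y$ be a weak cluster point of $\{s_N\}$ and let $\varepsilon>0$. By Mazur's theorem, for some $L$ there is a convex combination $y'$ of $s_0,\dots,s_L$ with $\|y'-y\|<\varepsilon$. Given $M>L$, there is also a convex combination $y''$ of vectors $s_j$, $j\ge M$, with $\|y''-y\|<\varepsilon$. The difference $y''-y'$ is a finite combination of the $v_n$ with non-negative coefficients, and for $L<n\le M$ its $n$-th coefficient is $a_n$. Hence (B) gives
\[
\|s_M-s_L\|\le2C\|y''-y'\|\le4C\varepsilon.
\]
Thus $s_N\to y$ in norm, and $y\in\CC[[\V]]$. By \eqref{partial}, $x-y\in\CC_\infty[\V]$. This proves \eqref{decomp} and the sufficiency of (B) and (T).

Now suppose that $\V$ has no positive relations and that $K=\CC[[\V]]$ is closed. Then (T) is obvious. For (B) we use a classical renorming, cf.\ \cite{An}. If $P$ is a closed convex cone in a Banach space, then
\[
\|z\|_P:=\inf\big\{\|z_1\|+\|z_2\|\ \big|\ z=z_1-z_2,\ z_1,z_2\in P\big\}
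\]
is a norm on $P-P$ which dominates the original norm and agrees with it on $P$. It is complete, since an absolutely convergent series splits into the difference of two absolutely convergent series in $P$.

Let $E$ be the Banach space of real sequences $a$ such that $Sa:=\sum a_nv_n$ converges, with the norm $\|a\|_E=\sup_N\|\sum_{n\le N}a_nv_n\|$; note that all $v_n$ are non-zero. Let $P\subset E$ be the closed cone of non-negative sequences. The map
\[
S:(P-P,\|\cdot\|_P)\longrightarrow(K-K,\|\cdot\|_K)
\]
is bounded and surjective. It is injective because there are no positive relations. By the open mapping theorem, there is $C$ such that
\[
\|a\|_E=\|a\|_P\le C\|Sa\|_K=C\|Sa\|\quad\text{for all }a\in P.
\]
This gives (B).
\end{proof}

\begin{remark*}
Assume \eqref{QW-cond}. Then (B) holds because the monomials are non-negative on $\R_+$. An element of $\CC_\infty[\V]$ is a limit of vectors $p_k[\V]$ with $p_k\in\Pp$ divisible by $t^k$. By \eqref{QW-cond}, $\{p_k\}$ converges in $L^2(\mu)$. For $0\le t<s<\sup\supp\mu$,
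\[
p_k(t)\le(t/s)^kp_k(s)\le(t/s)^k\mu([s,\infty))^{-1/2}\|p_k\|_{L^2(\mu)}\longrightarrow0.
\]
So $p_k\to0$ in $L^2(\mu)$, and $p_k[\V]\to0$ by \eqref{QW-cond}. Hence $\CC_\infty[\V]=\{0\}$.
\end{remark*}

\begin{proof}[Proof of Proposition \ref{prop-step}]
Since $v_n\ge0$, condition (B) holds with $C=1$. For a finite positive measure $\rho$ on $[1,2]$, put $f_\rho(t)=\rho([t,2])$. The element $f_\rho\in\HH$ determines $\rho$, and $\rho([1,2])\le\|f_\rho\|\le\sqrt2\,\rho([1,2])$. It follows that there are no positive relations, and that $\CC[[\V]]$ consists of the $f_\rho$ with $\rho$ carried by $\{x_n\mid n\in\N\}$. By Helly's selection theorem, $\overline{\CC}[\V]$ consists of the $f_\rho$ with $\rho$ carried by the closure of this set. This proves the first assertion.

If a Borel condition could replace (T), the injective sequences with closed range would form a Borel subset of $[1,2]^\N$. Its image under the Borel map $(x_n)\mapsto\overline{\{x_n\mid n\in\N\}}$ would be analytic in the space of compact subsets of $[1,2]$. Adding the finite sets, we would find that the countable compact sets form an analytic family. This contradicts a theorem of Hurewicz \cite[Theorem 27.5]{Ke}.
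\end{proof}

\section{Closedness of cones of power series}

Here we prove Theorem \ref{thm-unbounded} and parts (a) and (b) of Theorem \ref{thm-compact}. The sequence $\{M_j\}$ is log-convex, and $M_{j+1}/M_j$ increases to $R$. In particular, \eqref{regular} holds if $R=1$. Since $\|t^n\|^{1/n}\to R$, a power series with $\sup_n|a_n|\|t^n\|<\infty$ converges in $|z|<R$. If it also converges in $L^2(\nu)$, the two sums agree $\nu$-a.e.\ on $(-R,R)$. We write
\[
e_n=\frac{t^n}{\|t^n\|},\qquad G_{mn}=\langle|e_m|,|e_n|\rangle=\frac{M_{m+n}}{\sqrt{M_{2m}M_{2n}}}.
\]
The labels (ii) and (iii) refer to the conditions of Theorem \ref{thm-unbounded}, which make sense for any $R$.

\subsection{Three lemmas}
In the first lemma, positive relations are allowed.

\begin{lemma}\label{lem-baire}
Suppose that $\Sigma\cap[-r,R)$ is infinite for some $r\in[0,R)$. If $\Ap(\nu)$ is closed, then {\rm(ii)} holds.
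\end{lemma}

\begin{proof}
For $L\in\N$, let $E_L$ be the set of $f\in\Ap(\nu)$ which agree $\nu$-a.e.\ on $(-R,R)$ with a power series $F=\sum b_nt^n$ such that $0\le b_n\le L/\|t^n\|$. These power series form a compact set for locally uniform convergence on $(-R,R)$, so $E_L$ is closed. The sets $E_L$ cover the complete metric space $\Ap(\nu)$, in which $\Pp$ is dense. By Baire's theorem there are $L$, $p_0\in\Pp$ and $\varepsilon>0$ such that $p_0+p\in E_L$ for all $p\in\Pp$ with $\|p\|\le\varepsilon$.

Fix such a $p=\sum a_nt^n$ and let $F$ be a power series associated with $p_0+p$. Then $h=F-p_0-p$ vanishes on $\Sigma\cap(-R,R)$. We claim that $h\equiv0$. This is clear if $\Sigma$ has an accumulation point in $(-R,R)$. Otherwise $h$ has infinitely many zeros in $(0,R)$, and by Rolle's theorem so do its derivatives. For $k>\deg(p_0+p)$, the series $h^{(k)}$ has non-negative coefficients and a positive zero, so it vanishes identically. Thus $h$ is a polynomial with infinitely many zeros, and the claim follows.

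Therefore $a_n\le b_n\le L/\|t^n\|$. By homogeneity, (ii) holds with $C=L/\varepsilon$.
\end{proof}

\begin{lemma}\label{lem-test}
For every $\nu$ we have \eqref{dom} $\Rightarrow$ {\rm(ii)} $\Rightarrow$ {\rm(iii)}. If \eqref{regular} holds, then {\rm(ii)} $\Rightarrow$ \eqref{dom}.
\end{lemma}

\begin{proof}
The first implication follows from $a_n^2M_{2n}^+\le\int_{\R_+}p^2\,d\nu$. Assume now (ii), with a constant $C\ge1$. Taking $p=e_n+e_{n+1}$, we get
\[
C^{-2}\le\|e_n+e_{n+1}\|^2=2(1-\theta_n)+\frac{4M_{2n+1}^+}{\sqrt{M_{2n}M_{2n+2}}}.
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{dichotomy}
C^{-2}\le2(1-\theta_n)+4\sqrt{M_j^+/M_j}\quad\text{for }j\in\{2n,2n+1\}.
\end{equation}
Under \eqref{regular}, this yields $\liminf M_{2n}^+/M_{2n}>0$. Then all $M^+_{2n}$ are positive, and \eqref{dom} follows.

It remains to prove (iii). Put $\varepsilon=C^{-4}/64$, $q=1-C^{-2}/4$ and
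\[
\Delta_i=\log(M_{i-1}M_{i+1}/M_i^2)\ge0\qquad(i\ge1).
\]
Suppose that $M_j^+<\varepsilon M_j$. By \eqref{dichotomy}, $\theta_{\lfloor j/2\rfloor}\le q$, so one of $\Delta_j,\Delta_{j+1}$ is at least $2\log(1/q)$. If $m+n=j$ and $l=|m-n|$, it follows that
\[
-2\log G_{mn}=\sum_{|i|<l}(l-|i|)\Delta_{j+i}\ge2(l-1)\log(1/q).
\]
Consequently, with $G_{mn}^+=\int_{\R_+}e_me_n\,d\nu$,
\begin{equation}\label{gram-split}
G_{mn}\le\varepsilon^{-1}G_{mn}^++q^{|m-n|-1}\quad\text{for all }m,n\in\N.
\end{equation}
Let $p=\sum c_ne_n\in\Pp$. Since $\sum c_mc_nG^+_{mn}\le\|p\|^2$, we obtain
\begin{equation}\label{abs-bound}
\|p(|t|)\|^2=\sum_{m,n}c_mc_nG_{mn}\le\varepsilon^{-1}\|p\|^2+\Big(\sum_{l\in\Z}q^{|l|-1}\Big)\sum_nc_n^2.
\end{equation}

We estimate $\sum c_n^2$ by a discrete form of the IMS localization formula \cite[Chapter 3]{CFKS}. For an integer $L\ge1$, put $\chi(u)=\max(0,1-|u|/L)$ and $\Phi(l)=\sum_{i\in\Z}\chi(i)\chi(i+l)$. Then $0\le\Phi(l)\le\Phi(0)\le2L$ and
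\[
\Phi(0)-\Phi(l)=\frac12\sum_{i\in\Z}\big(\chi(i+l)-\chi(i)\big)^2\le\frac{2l^2}{L}.
\]
The polynomials $p_i=\sum_n\chi(n-i)c_ne_n$, $i\in\Z$, lie in $\Pp$, and (ii) gives $c_i\le C\|p_i\|$ for $i\in\N$. Using \eqref{gram-split} in the last step, we find
\begin{align*}
C^{-2}\sum_nc_n^2\le\sum_{i\in\Z}\|p_i\|^2&=\sum_{m,n}c_mc_n\langle e_m,e_n\rangle\Phi(m-n)\\
&\le\Phi(0)\|p\|^2+\sum_{m,n}c_mc_nG_{mn}\big(\Phi(0)-\Phi(m-n)\big)\\
&\le2L(1+\varepsilon^{-1})\|p\|^2+\frac2L\Big(\sum_{l\in\Z}l^2q^{|l|-1}\Big)\sum_nc_n^2.
\end{align*}
For $L$ large, depending only on $C$, the last term is absorbed by the left side. Together with \eqref{abs-bound}, this proves (iii).
\end{proof}

The third lemma is an $L^2$ form of the density phenomenon studied in \cite{To,NW}. We include the short proof.

\begin{lemma}\label{lem-dense}
Let $\Sigma\subset[-1,s]$ with $0\le s<1$. Then every $f\in L^2(\nu)$ vanishing on $[-s,s]$ belongs to the closure of $\Pp$.
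\end{lemma}

\begin{proof}
Let $g\in L^2(\nu)$ satisfy $\langle g,t^n\rangle\ge0$ for all $n$. The function $\int(1-zt)^{-1}g(t)\,d\nu(t)$ is holomorphic off $(-\infty,-1]\cup[1/s,\infty)$, where $1/0=\infty$, and has non-negative Taylor coefficients. By Pringsheim's theorem, its radius of convergence is at least $1/s$. So the Cauchy transform of $g\,d\nu$ extends holomorphically to $|z|>s$. By Stieltjes inversion, $g=0$ $\nu$-a.e.\ on $[-1,-s)$. Hence $\langle f,g\rangle=0$, and the Hahn--Banach theorem gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm-unbounded}}
The hypothesis on $\Sigma$ means that $\Sigma\cap[-r,\infty)$ is infinite for some $r\ge0$. In view of Lemmas \ref{lem-baire} and \ref{lem-test}, only (iii) $\Rightarrow$ (i) remains. Every term and every partial sum of $p\in\Pp$ is dominated by $p(|t|)$, so (iii) implies (ii) and (B). If $p_k\in\Pp$ is divisible by $t^k$ and $\sup_k\|p_k\|<\infty$, then (ii) gives
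\[
|p_k(x)|\le C\|p_k\|\sum_{n\ge k}\frac{|x|^n}{\|t^n\|}\longrightarrow0\quad\text{for every }x\in\R.
\]
The tail cone is therefore $\{0\}$, and Theorem \ref{thm-general} applies. \qed

\subsection{Proof of Theorem \ref{thm-compact}(a)}
Let $s=\max\Sigma>0$. Condition \eqref{dom} forces $s=1$, and the cone is then closed by \cite[Corollary 1.2]{QW}, as stated in the Introduction.

Conversely, let $\Ap(\nu)$ be closed. If $s<1$, then $-1\in\Sigma$, and by Lemma \ref{lem-dense} the non-zero function $\one_{[-1,-s)}$ belongs to $\Ap(\nu)$. Its power series has non-negative coefficients and vanishes at $s$, which is impossible. Hence $s=1$. As $\nu(\{1\})=0$, the set $\Sigma\cap[0,1)$ is infinite, and Lemmas \ref{lem-baire} and \ref{lem-test} give \eqref{dom}. \qed

\subsection{Proof of Theorem \ref{thm-compact}(b)}
For $p\in\Pp$ we have
\begin{equation}\label{ell-one}
\nu(\{1\})^{1/2}p(1)\le\|p\|\le M_0^{1/2}p(1).
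\end{equation}
So (B) holds, and a power series with coefficients $a_n\ge0$ converges in $L^2(\nu)$ if and only if $\sum a_n<\infty$. Put $u_\pm=\one_{\{1\}}\pm\one_{\{-1\}}$. Then $t^{2n}\to u_+$ and $t^{2n+1}\to u_-$ in norm, and \eqref{ell-one} shows that the tail cone is generated by $u_+$ and $u_-$. By \eqref{decomp}, $\Ap(\nu)$ is closed if and only if it contains $u_+$ and $u_-$.

If $\Sigma\subset\{-1,0,1\}$, then $u_+=t^2$ and $u_-=t$, so the cone is closed. Suppose next that $\nu(\{-1\})>0$ and that $u_+$ is represented by a series $F$ with non-negative coefficients. Then $F(-1)=F(1)=1$, so $F$ is even and has no zero in $[-1,1]\setminus\{0\}$. This forces $\Sigma\subset\{-1,0,1\}$.

We are left with the case $\nu(\{-1\})=0$. Closedness now means that some non-zero power series $F$ with non-negative summable coefficients vanishes on $\Sigma\cap(-1,1)$. Such an $F$ is bounded in the unit disc and has no zero in $(0,1)$, so \eqref{blaschke} is necessary.

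Assume \eqref{blaschke}, and write $\Sigma\cap(-1,0)=\{-x_1,-x_2,\dots\}$; the list may be finite or empty. For $N$ so large that $\kappa:=\sum_{k>N}(1-x_k)\le1$, set
\[
b_k(z)=\frac{z+x_k}{1+x_kz},\qquad\Pi=\prod_{k>N}b_k.
\]
In the unit disc, $|b_k|\le1$ and $|1+z|\le2|1+x_kz|$, whence
\[
|b_k-1|\le\frac{4(1-x_k)}{|1+z|},\qquad|b_k'|\le\frac{8(1-x_k)}{|1+z|^2},\qquad|b_k''|\le\frac{32(1-x_k)}{|1+z|^3}.
\]
Thus $(1+z)(\Pi-1)$, $(1+z)^2\Pi'$ and $(1+z)^4\Pi''$ are $O(\kappa)$ in the disc, with absolute constants. The same is then true of $U=(1+z)^4(\Pi-1)$ and its first two derivatives. By Cauchy's estimates, the $n$-th Taylor coefficient of $U$ is $O(\kappa(n+1)^{-2})$.

Let $H=\sum_n(n+1)^{-2}z^n$. Since $\sum_{j=0}^n(j+1)^{-2}(n-j+1)^{-2}=O((n+1)^{-2})$, the $n$-th coefficient of
\[
(1+z)^4\Pi H=(1+z)^4H+UH
\]
is at least $(1-O(\kappa))(n+1)^{-2}$. For $N$ large, these coefficients are positive and summable, and
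\[
F(z)=z(1+z)^4\,\Pi(z)H(z)\prod_{k\le N}(z+x_k)
\]
has the required properties. \qed

\section{Measures on the negative half-line}

This section is devoted to Theorem \ref{thm-compact}(c). We pass to the image $\mu$ of $\nu$ under $t\mapsto-t$, so that $1\in\supp\mu\subset[0,1]$ and the cone is generated by the functions $(-t)^n$. From now on, norms, the vectors $e_n=t^n/\|t^n\|$ and the distance $d(x)$ refer to $\mu$. The numbers $M_j$ are unchanged, and $G_{mn}=\langle e_m,e_n\rangle$. Put
\[
X=\supp\mu\cap(0,1),\qquad\HH_0=\{f\in L^2(\mu)\mid f\one_{\{0\}}=0\ \ \mu\text{-a.e.}\},\qquad\mathcal Q=\CC[\{(-t)^n\}]\cap\HH_0.
\]
By Lemma \ref{lem-dense} with $s=0$, the cone $\mathcal Q$ is dense in $\HH_0$. (If $\mu(\{0\})>0$, the constant terms of the approximating polynomials tend to zero and may be dropped.) It follows that $\overline{\CC}[\{(-t)^n\}]=\HH_0+\R_+\cdot1$. This gives the last assertion of (c), and shows that closedness is equivalent to
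\begin{equation}\label{goal}
\HH_0\subset\CC[[\{(-t)^n\}]].
\end{equation}

For an atom $x\in X$, define
\[
u_x=\mu(\{x\})^{-1/2}\one_{\{x\}},\qquad w_n=w_n(x)=\langle e_n,u_x\rangle=\mu(\{x\})^{1/2}\frac{x^n}{\sqrt{M_{2n}}}\in(0,1].
\]
The sequence $\{w_n\}$ is log-concave and tends to $0$. Let $W=W(x)$ be its maximum, attained at $n_0$. The indices with $w_n\ge W/2$ form an interval $I(x)=\{\alpha,\dots,\beta\}$; let $\ell=\ell(x)$ be its cardinality. Log-concavity gives
\begin{equation}\label{decay}
w_n\le2W\,2^{-|n-n_0|/\ell},
\end{equation}
and hence $\ell W^2/4\le\sum_nw_n^2\le10\,\ell W^2$. Therefore \eqref{sep} holds if and only if all points of $X$ are atoms and, for some $\gamma>0$,
\begin{equation}\label{sep2}
d(x)\,\ell(x)\,W(x)^2\ge\gamma\quad\text{for all }x\in X.
\end{equation}

\subsection{Necessity of the separation condition}
Assume \eqref{goal}. Every $f\in L^2(\mu)$ is then the sum of a norm convergent series $\sum a_nt^n$ with real coefficients. Apply the open mapping theorem to the summation map on the space $E$ of \S\ref{sec-general}. It provides a constant $A$ such that the series can be chosen with
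\begin{equation}\label{blocks}
\Big\|\sum_{n\in I}a_nt^n\Big\|\le A\|f\|\quad\text{for all finite intervals }I\subset\N.
\end{equation}

The set $X$ has no accumulation point in $[0,1)$. Otherwise, the indicator function of a small neighbourhood of another point of $X$ could not agree $\mu$-a.e.\ on $[0,1)$ with a function analytic on $(-1,1)$. So all points of $X$ are isolated atoms. If $X$ is finite, \eqref{sep2} is trivial. If not, $X$ is a sequence increasing to $1$, and we may ignore finitely many of its points. Thus it suffices to consider $x\in X$ for which there is $y\in X$ with $|x-y|=d:=d(x)$ and $x,y\ge1/2$. Put $\rho=y/x$ and $\lambda=|\log\rho|\le2d$.

Expand $f=u_x$ as in \eqref{blocks} and set $b_n=\mu(\{x\})^{1/2}a_nx^n$. Evaluation at $x$ and $y$ gives the absolutely convergent sums
\begin{equation}\label{two-values}
\sum_nb_n=1,\qquad\sum_nb_n\rho^n=0.
\end{equation}
We claim that
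\begin{equation}\label{tails}
\Big|\sum_{n\ge N}b_n\Big|\le Aw_N\ \text{ for }N>n_0,\qquad\Big|\sum_{n\le N}b_n\Big|\le Aw_N\ \text{ for }0\le N<n_0.
\end{equation}
Indeed, pairing \eqref{blocks} with $t^N$ gives $|\sum_{n\in I}a_nM_{n+N}|\le A\sqrt{M_{2N}}$. If $N>n_0$, then $w_N\le w_{N-1}$, so that
\[
x^2\le M_{2N}/M_{2N-2}\le(M_{2N}/M_{2N-1})^2,
\]
and $x^n/M_{n+N}$ is non-increasing for $n\ge N$. If $N<n_0$, then $w_{N+1}\ge w_N$, so that
\[
x^2\ge M_{2N+2}/M_{2N}\ge(M_{2N+1}/M_{2N})^2,
\]
and $x^n/M_{n+N}$ is non-decreasing for $n\le N$. In either case, Abel's inequality bounds the corresponding sum of the terms $a_nx^n$ by $A\sqrt{M_{2N}}\cdot x^N/M_{2N}$. This is \eqref{tails}.

Since also $|b_{n_0}|\le AW$, the first identity in \eqref{two-values} yields $W\ge1/(3A)$. If $d\ell\ge1/4$, then $d\ell W^2\ge1/(36A^2)$. If $d\ell<1/4$, then $\lambda\le1/(2\ell)$. We sum by parts on both sides of $n_0$ and use \eqref{tails} and \eqref{decay}:
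\begin{align*}
1=\sum_nb_n(1-\rho^{n-n_0})&\le A\lambda\sum_{N\ne n_0}w_Ne^{\lambda|N-n_0|}\\
&\le4A\lambda W\sum_{j\ge1}e^{-(\log2-1/2)j/\ell}\le42A\,d\ell W.
\end{align*}
Hence $d\ell W^2\ge1/(126A^2)$. This proves \eqref{sep2}.

\subsection{Sufficiency of the separation condition}
Assume \eqref{sep}, and hence \eqref{sep2}. For each $r<1$, condition \eqref{sep} bounds $\mu(\{x\})$ from below on $X\cap(0,r]$, so this set is finite. If $X$ is finite, then $\HH_0$ is finite-dimensional and coincides with its dense convex subset $\mathcal Q$, which gives \eqref{goal}.

Assume therefore that $X=\{x_1<x_2<\cdots\}$ with $x_k\to1$. We use the index $k$ for the objects attached to $x_k$. Since $d_k\to0$ and $W_k\le1$, condition \eqref{sep2} gives $d_k\ell_k\ge\gamma$ and $\ell_k\to\infty$. Note also that
\begin{equation}\label{log-gap}
|\log(t/x_k)|\ge d_k\quad\text{for }t\in\supp\mu\setminus\{0,x_k\}.
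\end{equation}

\begin{lemma}\label{lem-mass}
There is $\eta>0$ such that $w_n(x_k)\ge\eta$ for all $k$ and all $n\in I_k$. Moreover, $\{u_k\}$ is an orthonormal basis of $\HH_0$.
\end{lemma}

\begin{proof}
Fix $k$ with $\ell_k\ge3$, omit the index, and let $n=\lfloor(\alpha+\beta)/2\rfloor\ge1$. By \eqref{log-gap},
\[
(t/x)^{2n}\le e^{-d(\ell-2)}\big((t/x)^{2\alpha}+(t/x)^{2\beta}\big)\quad\text{on }\supp\mu\setminus\{x\}.
\]
We have $\int(t/x)^{2m}d\mu=\mu(\{x\})w_m^{-2}$ for every $m$, so integration gives
\[
W^{-2}\le w_n^{-2}\le1+8e^{-d(\ell-2)}W^{-2}.
\]
By \eqref{sep2}, $1\le W^2+8e^{2-\gamma/W^2}$. Thus $\inf_kW_k>0$, which is the first assertion. Next, $M_{2n}\ge\mu(\{1\})$ gives $\eta^2\mu(\{1\})\le\mu(\{x_k\})\to0$. So $\mu(\{1\})=0$, and the second assertion follows.
\end{proof}

\begin{lemma}\label{lem-bessel}
There is $K>0$ such that, for every choice of $n_k\in I_k$ and every square summable sequence $\{\xi_k\}$,
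\[
\Big\|\sum_k\xi_ke_{n_k}\Big\|\le K\Big(\sum_k\xi_k^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $m\le l\le n$, log-convexity gives $M_{m+n}M_{2l}\le M_{m+l}M_{l+n}$, that is,
\begin{equation}\label{submult}
0<G_{mn}\le G_{ml}G_{ln}\le G_{ml}.
\end{equation}
Put $q=1-\eta^2/8$ and fix an integer $J>4/\eta^2$. Suppose that $G_{mn}>q$. By \eqref{submult}, $\|e_l-e_m\|<\eta/2$ for $m\le l\le n$. Hence $\langle e_m,u_k\rangle\ge\eta/2$ whenever $n_k\in[m,n]$. By Bessel's inequality, there are fewer than $J$ such indices $k$.

Take finitely many indices $k$ and list the numbers $n_k$, with multiplicity, as $m_1\le m_2\le\cdots$. We have shown that $G_{m_im_{i+J}}\le q$. By \eqref{submult}, $G_{m_im_j}\le q^{\lfloor|i-j|/J\rfloor}$, and Schur's test gives the result with $K^2=2J/(1-q)$.
\end{proof}

\begin{lemma}\label{lem-half}
There is $C$ such that every $f\in\HH_0$ admits coefficients $a_n\ge0$ for which $g=\sum a_n(-t)^n$ belongs to $\HH_0$ and
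\[
\Big\|\sum_na_nt^n\Big\|\le C\|f\|,\qquad\|f-g\|\le\tfrac12\|f\|.
\]
\end{lemma}

\begin{proof}
The functions $\lambda\mapsto e^{s\lambda-2|\lambda|}$, $|s|\le1/2$, span a dense subspace of $C_0(\R)$. Indeed, if a finite signed measure $\tau$ annihilates them, then $\int e^{s\lambda-2|\lambda|}d\tau(\lambda)$ vanishes in the strip $|\operatorname{Re}s|<2$ by analyticity, and $\tau=0$ by uniqueness of Fourier transforms. Put $\varepsilon=\eta/(16K)$ and fix a continuous function $\varphi$ supported in $(-\gamma/8,\gamma/8)$ with $\varphi(0)=1$. There are then finitely many real numbers $r_j\ne0$ and $s_j\in[-1/2,1/2]$ such that
\begin{equation}\label{model}
\Big|\sum_jr_je^{s_j\lambda}-\varphi(\lambda)\Big|\le\varepsilon e^{2|\lambda|}\quad\text{for all }\lambda\in\R.
\end{equation}

We rescale this one approximation to each atom. Put $c_k=(\alpha_k+\beta_k)/2$ and $h_k=(\beta_k-\alpha_k)/4$. Choose $k_0\ge1$ so that $h_k\ge\max(2,\varepsilon^{-1}\sum_j|r_j|)$ for $k>k_0$. For such $k$ and $\sigma=\pm1$, choose integers $n_j=n_j(k,\sigma)$ with
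\[
|n_j-c_k-s_jh_k|\le1,\qquad(-1)^{n_j}=\sgn(\sigma r_j).
\]
Then $s_j':=(n_j-c_k)/h_k\in[-1,1]$, so $n_j\in I_k$ and $n_j\ge1$. By the choice of parity,
\begin{equation}\label{def-P}
P_k^\sigma:=\sigma\mu(\{x_k\})^{-1/2}\sum_jr_j(t/x_k)^{n_j}=\sum_j\frac{\sigma r_j}{w_{n_j}(x_k)}e_{n_j}\in\mathcal Q.
\end{equation}
Let $t>0$ belong to $\supp\mu$ and put $\lambda=h_k\log(t/x_k)$. If $t\ne x_k$, then $|\lambda|\ge d_k\ell_k/8\ge\gamma/8$ by \eqref{log-gap}. Therefore
\[
P_k^\sigma(t)-\sigma u_k(t)=\sigma\mu(\{x_k\})^{-1/2}(t/x_k)^{c_k}\Big(\sum_jr_je^{s_j'\lambda}-\varphi(\lambda)\Big).
\]
Since $|e^{s_j'\lambda}-e^{s_j\lambda}|\le h_k^{-1}e^{2|\lambda|}$, the last factor has modulus at most $2\varepsilon e^{2|\lambda|}$ by \eqref{model}. Also $(t/x_k)^{c_k}e^{2|\lambda|}\le(t/x_k)^{\alpha_k}+(t/x_k)^{\beta_k}$. Lemma \ref{lem-mass} now gives
\begin{equation}\label{error}
|P_k^\sigma-\sigma u_k|\le\frac{2\varepsilon}{\eta}\,(e_{\alpha_k}+e_{\beta_k})\quad\text{on }\supp\mu,
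\end{equation}
the left side being zero at $t=0$. For $k\le k_0$, use the density of $\mathcal Q$ to choose $P_k^\sigma\in\mathcal Q$ with $\|P_k^\sigma-\sigma u_k\|\le1/(4k_0)$.

Write $f=\sum_k\sigma_k\xi_ku_k$ with $\xi_k\ge0$ and $\sigma_k=\pm1$. The polynomials $P_k^\sigma(-t)$ have non-negative coefficients. By \eqref{def-P} and Lemmas \ref{lem-mass} and \ref{lem-bessel}, the latter applied for each $j$,
\[
\Big\|\sum_k\xi_kP_k^{\sigma_k}(-t)\Big\|\le\Big(\sum_{k\le k_0}\max_\sigma\|P_k^\sigma(-t)\|+\frac K\eta\sum_j|r_j|\Big)\|f\|=:C\|f\|.
\]
Collecting terms, write the function on the left as $\sum a_nt^n$ with $a_n\ge0$. By dominated convergence, $g=\sum a_n(-t)^n=\sum_k\xi_kP_k^{\sigma_k}$ lies in $\HH_0$. Finally, \eqref{error} and Lemma \ref{lem-bessel} give
\[
\|f-g\|\le\frac14\|f\|+\frac{4\varepsilon K}{\eta}\|f\|=\frac12\|f\|.\qedhere
\]
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm-compact}]
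Let $f\in\HH_0$. Applying Lemma \ref{lem-half} to $f$ and to the successive remainders, we obtain
\[
f=\sum_{i\ge0}\sum_na_n^{(i)}(-t)^n,\qquad a_n^{(i)}\ge0,\qquad\Big\|\sum_na_n^{(i)}t^n\Big\|\le2^{-i}C\|f\|.
\]
By monotone convergence, the numbers $a_n=\sum_ia_n^{(i)}$ are finite and $\sum a_nt^n\in L^2(\mu)$. By dominated convergence, $\sum a_n(-t)^n$ converges to $f$ in $L^2(\mu)$. This proves \eqref{goal}.
\end{proof}

\end{document}
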